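\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\U}{\mathbf{U}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\eps}{\epsilon}
\newcommand{\bdet}{\beta_\ast^{\mathrm{det}}}
\newcommand{\dist}{\operatorname{dist}}

\title{A Sharp Threshold for Uniform Learning with\\ Shallow Neural Networks and Neural Operators}
\author{Claude}
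\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Suppose that a function of $d$ variables is approximated at rate $n^{-\alpha}$ by ReLU networks of size $n$. If two or more hidden layers are allowed, the best rate at which such functions can be learned in the uniform norm is at most $1/d$, however large $\alpha$ is. This work settles the remaining case of one hidden layer: the rate suffers from the curse of dimension if and only if $\alpha\le 1/2$. For networks of bounded path norm, $\alpha\le 3/2$ and $2\le p\le\infty$, we also determine the optimal sample rate in $L^p$. It equals
\[
\frac1p+\max\Big\{\frac1d,\ \frac{2\alpha-1}{2\alpha+2}\Big\}
\]
for both deterministic and randomized methods. The threshold persists in infinite dimensions, where the approximation spaces of shallow Deep Operator Networks admit an algebraic uniform sample rate precisely when $\alpha>1/2$.
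\end{abstract}

\section{Introduction}

Neural networks are increasingly used as surrogates in scientific computing, where accuracy is often needed at every input and not just on average. Approximation theory is encouraging in this respect. Since the work of Barron \cite{Ba92,Ba93}, large classes of functions of $d$ variables are known to be approximable, even uniformly, at the rate $n^{-1/2}$ by networks with one hidden layer of $n$ neurons. A learning algorithm, however, sees only $N$ values of its target. Two exponents must therefore be distinguished. The \emph{parametric rate} $\alpha$ describes the error $n^{-\alpha}$ of the best network of size $n$. The \emph{sample rate} $\beta_\ast$ describes the error $N^{-\beta_\ast}$ of the best algorithm.

\paragraph{The Curse of Dimension in Uniform Learning.}
Grohs and Voigtlaender \cite{GV} consider the functions on $[0,1]^d$ with parametric rate $\alpha$ for ReLU networks with bounded weights and at most $\ell^\ast$ layers, the output layer included. For $\ell^\ast\ge3$, they prove that the uniform sample rate is
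\begin{equation}\label{eq:GV}
\beta_\ast=\frac1d\cdot\frac{\alpha}{\alpha+\lfloor \ell^\ast/2\rfloor}.
\end{equation}
Thus no parametric rate removes the factor $1/d$. Berner, Grohs and Voigtlaender \cite{BGV} give a non-asymptotic counterpart. Grohs, Lanthaler and Trautner \cite{GLT} show that the rate in $L^p$ exceeds \eqref{eq:GV} by at most $1/p$. Their argument shifts a single localized function by a random vector, so that it is likely to miss every sample. It reduces hardness to one question: how tall can a member of the class be if its support has volume $1/N$?

\paragraph{Shallow Networks.}
These results need $\ell^\ast\ge3$, because they build the localized function with a second hidden layer. For $d\ge2$, a nonzero network with one hidden layer never has compact support. To our knowledge, it has remained open whether the curse is present for $\ell^\ast=2$, which is the setting of Barron's theorem. The uniform recovery guarantees in \cite{GV,BGV} have exponent at most $1/d$. The exponent is also of order $1/d$ for the Fourier-analytic Barron space of fixed smoothness \cite{Vo}. In the positive direction, a shallow network of given width can be learned from polynomially many queries in the Gaussian $L^2$-norm \cite{CKM}. Approximation spaces are much larger than sets of finite networks, however, and they do contain compactly supported functions.

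We resolve the problem by asking the question of \cite{GLT} for shallow networks. The answer changes at Barron's exponent. For $\alpha\le1/2$, formula \eqref{eq:GV} remains true. For every $\alpha>1/2$, the uniform sample rate is bounded below independently of $d$ (Theorem \ref{thm:threshold}). The reason is that a function which is localized in many directions needs many neurons. Under a bound on the path norm, a function of height $1/R$ can be localized to width $1/R$ in at most
\begin{equation}\label{eq:dalpha}
d_\alpha:=\frac{2\alpha+2}{2\alpha-1}
\end{equation}
directions. For $1/2<\alpha\le3/2$ we construct functions attaining this limit, even if $d_\alpha$ is not an integer, and show that they determine the sample rate (Theorem \ref{thm:exact}).

\paragraph{Operator Learning.}
The same question can be asked for mappings between function spaces; see \cite{KLM,BFN} for the sample complexity of operator learning. By composing localized functions with an encoder, \cite{GLT} shows that the approximation spaces of Deep Operator Networks (DeepONets) with $\ell^\ast\ge4$ admit no algebraic uniform rate on an infinite-dimensional compact convex set. This leaves out the shallow architecture with which the subject began \cite{CC}. We use the encoder argument of \cite{GLT}, together with a dimension-free Gaussian inequality, to treat this case.

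Our contributions are the following.
\begin{itemize}
\item For shallow networks, we prove that the uniform sample rate tends to zero with the dimension if and only if $\alpha\le1/2$.
\item For bounded path norm, $\alpha\le3/2$ and $2\le p\le\infty$, we find the exact $L^p$ sample rate in every dimension.
\item For shallow DeepONets, we prove that an algebraic uniform rate is possible if and only if $\alpha>1/2$.
\end{itemize}

\subsection{Overview}
Section \ref{sec:finite} treats finite dimensions. The results are stated in Section \ref{sec:main}, the hardness bounds are proved in Section \ref{sec:hard}, and the recovery bounds in Section \ref{sec:rec}. Section \ref{sec:op} concerns operator learning, and Section \ref{sec:conc} discusses what remains open. The appendices contain the construction of the extremal localized functions.

\subsection{Notation}
We write $I^d=[0,1]^d$, $Q=[\frac14,\frac34]^d$ and $\Omega=[-1,1]^d$. The symbol $|\cdot|$ denotes the Euclidean norm or the cardinality of a finite set, and $\|\cdot\|_p$ is the norm of $L^p(I^d)$. The Fourier coefficients of $u$ on $I^d$ are $\hat u(k)$, $k\in\Z^d$. We set $d_\alpha=\infty$ for $\alpha\le1/2$. Constants $c,C>0$ may change between occurrences. They may depend on $d$, on the exponents in use and on a fixed small $\eps>0$, but not on $n$, $N$, $R$ or the target function.

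\section{A threshold in finite dimension}\label{sec:finite}

\subsection{Shallow network approximation spaces}
Let $\sigma(t)=\max\{t,0\}$. A \textbf{shallow network} with $n$ neurons is a function
\[
\psi(x)=\sum_{i=1}^n a_i\,\sigma(w_i\cdot x+b_i).
\]
Its \textbf{path norm} is $\sum_i|a_i|(|w_i|+|b_i|)$, which bounds its Lipschitz constant. Let $\Sigma_n(V)$ be the set of shallow networks with at most $n$ neurons and path norm at most $V$. For $\alpha>0$ and $\lambda\ge0$, we define
\[
U^\alpha_\lambda:=\big\{f\in C(I^d):\ \text{for each $n\in\N$ there is $\psi\in\Sigma_n(n^\lambda)$ with }\|f-\psi\|_\infty\le n^{-\alpha}\big\},
\]
and we put
\[
\gamma:=\frac{\alpha}{\alpha+\lambda}.
\]
The set $U^\alpha_\lambda$ is bounded, and closed under multiplication by numbers in $[-1,1]$. The choice $\lambda=0$ describes approximation with bounded path norm, as in the theory of Barron and variation spaces \cite{DNPS,Si}.

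\begin{lemma}\label{lem:basic}
Let $U=U^\alpha_\lambda$.
\begin{enumerate}
\item[(i)] Let $K\ge1$ and $\|f\|_\infty\le K$. If for each $n\in\N$ some $\psi\in\Sigma_{Kn}(Kn^\lambda)$ satisfies $\|f-\psi\|_\infty\le Kn^{-\alpha}$, then $f\in(2K)^{1+\alpha}U$.
\item[(ii)] We have $U-U\subset CU$. Moreover, $f\circ L\in CU$ for all $f\in U$ and all affine maps $L:I^d\to I^d$.
\item[(iii)] Every $f\in U$ satisfies $|f(x)-f(x')|\le C|x-x'|^\gamma$.
\end{enumerate}
\end{lemma}
\begin{proof}
For (i), suppose that $m$ neurons are available. If $m<K$, use the zero network. Otherwise use the approximant with $n=\lfloor m/K\rfloor\ge m/(2K)$. Part (ii) follows from (i), since both operations increase width and path norm by at most a constant factor. For (iii), optimize $|f(x)-f(x')|\le2n^{-\alpha}+n^\lambda|x-x'|$ over $n$.
\end{proof}

\begin{remark}\label{rem:GV}
The choice $\lambda=1$ gives the spaces of \cite{GV,GLT} with two layers. Indeed, a network with at most two layers and at most $n$ nonzero weights, each of magnitude at most one, lies in $\Sigma_{2n}(2n)$. Conversely, given $\psi\in\Sigma_n(n)$, normalize so that $|w_i|+|b_i|=1$ and split the $i$-th neuron into $\lceil|a_i|\rceil$ copies. This represents $\psi$ with at most $2(d+2)n$ weights of magnitude at most one. By the argument for Lemma \ref{lem:basic}(i), the unit ball of \cite{GV,GLT} and $U^\alpha_1$ are contained in multiples of each other.
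\end{remark}

\subsection{Sample Complexity}
A \textbf{deterministic method} evaluates $f$ at $N$ fixed points of $I^d$ and maps the values to an element of $L^p=L^p(I^d)$. We denote by $\bdet(U,L^p)$ the supremum of all $\beta\ge0$ for which such methods achieve a worst-case error $O(N^{-\beta})$ on $U$.

A \textbf{randomized method} draws at random a budget $\mathsf N$ with $\E\mathsf N\le N$, together with a method using at most $\mathsf N$ evaluations. Here each point may depend on the values already seen. We assume that the output is jointly measurable in the random seed and in $f$. The corresponding rate for the worst-case expected error is $\beta_\ast(U,L^p)$. We have $\bdet\le\beta_\ast$, and the non-adaptive randomized rate of \cite{GLT} lies between the two. Rescaling $U$ changes neither rate.

We will use the following consequence of Lemma \ref{lem:basic}(ii). Suppose that every $f\in U^\alpha_\lambda$ vanishing on a finite set $X$ has $\|f\|_p\le\eta$. Then returning any member of $U^\alpha_\lambda$ that fits the data on $X$ gives an error of at most $C\eta$.

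\subsection{Main results in finite dimension}\label{sec:main}

Our first result locates the threshold.

\begin{theorem}[Threshold]\label{thm:threshold}
Let $d\in\N$, $\lambda\ge0$ and $U=U^\alpha_\lambda$.
\begin{enumerate}
\item[(a)] If $0<\alpha\le1/2$, then $\bdet(U,L^\infty)=\beta_\ast(U,L^\infty)=\gamma/d$.
\item[(b)] If $\alpha>1/2$, then
\begin{equation}\label{eq:free}
\Big(\frac1\alpha+\frac{2\alpha+2\lambda+2}{2\alpha-1}\Big)^{-1}\le\bdet(U,L^\infty)\le\beta_\ast(U,L^\infty)\le\gamma.
\end{equation}
\end{enumerate}
\end{theorem}

Both ends of \eqref{eq:free} are independent of $d$, and both tend to $1$ as $\alpha\to\infty$. For the spaces of \cite{GV} with $\alpha=1$, the uniform rate is at least $1/7$ with two layers, whereas it is $1/(2d)$ with three.

Our second result gives the exact rate for bounded path norm.

\begin{theorem}[Exact rate]\label{thm:exact}
Let $d\in\N$, $0<\alpha\le3/2$ and $2\le p\le\infty$. Then
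\begin{equation}\label{eq:exact}
\bdet(U^\alpha_0,L^p)=\beta_\ast(U^\alpha_0,L^p)=\frac1p+\frac1{\min\{d,d_\alpha\}}.
\end{equation}
For $\alpha>3/2$, both rates lie between the right-hand side of \eqref{eq:exact} and $1+1/p$.
\end{theorem}

For example, if $\alpha=1$, the rate is $1/p+1/4$ in every dimension $d\ge4$.

\subsection{Proof of the hardness bounds}\label{sec:hard}

\paragraph{Outline}
We apply the random shift of \cite{GLT} to three localized functions. The first is supported in a thin slab. The second is supported in a small ball and is available for $\alpha\le1/2$. The third is supported in a box whose shape depends on $\alpha$, and it is the main construction of this work.

\paragraph{Details}
The following lemma is the argument of \cite[Section 2]{GLT}, written for adaptive methods. A version with shifts on a grid appears in \cite{BGV}.

\begin{lemma}[Random shift]\label{lem:shift}
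Let $\vartheta\in C(\Omega)$ vanish outside a set of volume at most $1/(4N)$, and suppose that $\pm\vartheta(\cdot-y)\in U$ for all $y\in I^d$. Then every randomized method with $N$ samples has worst-case expected error at least $\frac14\inf_{y\in I^d}\|\vartheta(\cdot-y)\|_p$.
\end{lemma}
\begin{proof}
Take the target $\pm\vartheta(\cdot-y)$, with $y$ uniform in $I^d$ and an independent uniform sign. With probability at least $1/2$ we have $\mathsf N\le2N$. Fix such a seed, and let $x_j$ be the points queried when the target is zero. By a union bound, $\vartheta(x_j-y)=0$ for all $j$ with probability at least $1/2$. For these $y$ the method gives the same output for both signs. By the triangle inequality, its error averaged over the sign is at least $\|\vartheta(\cdot-y)\|_p$.
\end{proof}

Next we combine the classical representation of a radial bump by ridge functions (cp.\ \cite{On}) with Barron's uniform approximation argument \cite{Ba92}.

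\begin{lemma}[Isotropic localization]\label{lem:iso}
There is a Lipschitz function $\Phi:\R^d\to\R$ with $\Phi(0)=1$, supported in the unit ball, with the following property. For each $n\in\N$, some $\psi\in\Sigma_{Cn}(C)$ satisfies $|\Phi-\psi|\le Cn^{-1/2}$ on all of $\R^d$.
\end{lemma}
\begin{proof}
We may assume that $d\ge3$ is odd, and obtain the other cases by restriction to a coordinate subspace. Choose a continuous piecewise linear $g$, supported in $[-1,1]$, with $g(0)=1$ and $\int g(t)t^j\,dt=0$ for $0\le j\le d-3$. Such a $g$ is obtained by correcting the moments of a hat function on $[\frac12,1]$. With $\omega$ uniform on the unit sphere, put
\[
\Phi(z):=\E\, g(\omega\cdot z)=c\int_{-1}^1g(|z|t)(1-t^2)^{(d-3)/2}\,dt.
\]
The weight is a polynomial of degree $d-3$, so $\Phi(z)=0$ for $|z|\ge1$.

Half-spaces have finite VC dimension. Hence there are $\omega_1,\dots,\omega_n$ whose empirical measure differs from the law of $\omega$ by at most $Cn^{-1/2}$ on every half-space \cite[Section 8.3]{Ve}. Since $g(s)=\int g'(t)\mathbf 1_{\{s>t\}}\,dt$, the network $\frac1n\sum_ig(\omega_i\cdot z)$ has the required properties.
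\end{proof}

\begin{lemma}[Anisotropic localization]\label{lem:aniso}
Let $1/2<\alpha\le3/2$ and $0<\eps<1/d$, and let $D$ be a real number with $2\le D\le\min\{d,d_\alpha\}$. For every $R\ge2$ there is $\vartheta\in C(\Omega)$ which vanishes outside a set of volume $CR^{-D+d\eps}$ and satisfies, for all $y\in I^d$ and $1\le p\le\infty$,
\[
\|\vartheta(\cdot-y)\|_p\ge cR^{-D/p},\qquad cR^{-1-5\eps}\,\vartheta(\cdot-y)\in U^\alpha_0.
\]
\end{lemma}

The proof is given in Appendix \ref{app:aniso}. Up to a small smooth correction, $\vartheta$ is an average of about $R^{D-1}$ ridge functions which cancel outside a box. Their ridges all pass through this box. The difficulty is therefore to approximate $\vartheta$ well at every distance from the box simultaneously.

\begin{proof}[Proof of the upper bounds on $\beta_\ast$ in Theorems \ref{thm:threshold} and \ref{thm:exact}]
Let $\alpha\le1/2$, and consider $f=R^{-\gamma}\Phi(R(\cdot-y))$ with $R\ge1$ and $y\in I^d$. For $n\le R^{\gamma/\alpha}$, the zero network approximates $f$ within $Cn^{-\alpha}$. For larger $n$, Lemma \ref{lem:iso} gives an approximant with $Cn$ neurons, error $Cn^{-1/2}\le Cn^{-\alpha}$, and path norm $CR^{1-\gamma}=CR^{\lambda\gamma/\alpha}\le Cn^\lambda$. So $cf\in U^\alpha_\lambda$ by Lemma \ref{lem:basic}(i). Also $\|f\|_p\ge cR^{-\gamma-d/p}$. Lemma \ref{lem:shift} with $R=CN^{1/d}$ yields
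\begin{equation}\label{eq:small}
\beta_\ast(U^\alpha_\lambda,L^p)\le\frac1p+\frac\gamma d\qquad(\alpha\le1/2).
\end{equation}

Now replace $\Phi(z)$ by $\sigma(1-|z_1|)$, which is a network with three neurons. The same argument, with $R=CN$, gives
\begin{equation}\label{eq:slab}
\beta_\ast(U^\alpha_\lambda,L^p)\le\frac1p+\gamma\qquad(\alpha>0).
\end{equation}

Inequalities \eqref{eq:small} and \eqref{eq:slab} cover all claims except \eqref{eq:exact} for $d\ge2$ and $1/2<\alpha\le3/2$. In this case $D=\min\{d,d_\alpha\}\ge2$. Lemmas \ref{lem:shift} and \ref{lem:aniso}, with $R=CN^{1/(D-d\eps)}$, give
\[
\beta_\ast(U^\alpha_0,L^p)\le\frac{1+5\eps+D/p}{D-d\eps}.
\]
Let $\eps\to0$.
\end{proof}

\subsection{Proof of the recovery bounds}\label{sec:rec}

\paragraph{Outline}
We have to show that nothing larger can hide between well-chosen samples. After multiplication by a cutoff, a network with $n$ neurons has its spectrum close to $n$ lines. Below frequency $R$ it therefore has only about $nR$ significant Fourier coefficients, in any dimension. Passing from the $L^2$-norm to the uniform norm then costs a factor $\sqrt{nR}$. The approximation error $n^{-\alpha}$ outweighs $\sqrt n$ exactly when $\alpha>1/2$.

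Concentration of the spectrum near lines is a familiar tool in depth separation \cite{ES}. Our use of a cutoff, compressive sensing and dyadic boxes near the boundary follows \cite{Vo}.

\paragraph{Details}
Fix $\chi\in C_c^\infty((0,1)^d)$ with $0\le\chi\le1$ and $\chi=1$ on $Q$.

\begin{lemma}[Spectrum of a shallow network]\label{lem:tube}
Let $\psi\in\Sigma_n(V)$ and $R,T\ge1$. There is a set $S\subset\{k\in\Z^d:|k|\le R\}$ with $|S|\le C\min\{R^d,nRT^{d-1}\}$ such that, for every $A>0$,
\[
\sum_{|k|>R}|\widehat{\chi\psi}(k)|\le CVR^{-1},\qquad
\sum_{|k|\le R,\ k\notin S}|\widehat{\chi\psi}(k)|\le C_AVT^{-A}.
\]
\end{lemma}
\begin{proof}
Consider one neuron $\varphi(x)=\sigma(w\cdot x+b)$ with $|w|+|b|=1$. Write $w=|w|\omega$ with $|\omega|=1$, and let $\Delta'$ be the Laplacian in the directions orthogonal to $\omega$. For each $j$, the distribution $(1-\partial_\omega^2)(1-\Delta')^j(\chi\varphi)$ is a measure of total variation at most $C_j$. Hence
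\[
|\widehat{\chi\varphi}(k)|\le C_j(1+|k\cdot\omega|)^{-2}\big(1+\dist(k,\R\omega)\big)^{-2j}.
\]
The right-hand side changes by a bounded factor on unit cubes, so its sums can be compared with integrals. For large $j$, its sum over $\dist(k,\R\omega)>T$ is at most $C_AT^{-A}$. If $|k|>R$, then $|k\cdot\omega|$ or $\dist(k,\R\omega)$ exceeds $R/2$, so its sum over $|k|>R$ is at most $C/R$. Let $S$ consist of the lattice points with $|k|\le R$ that lie within distance $T$ of one of the $n$ lines, and sum over the neurons.
\end{proof}

The next lemma reduces estimates on $I^d$ to estimates on the inner cube $Q$.

\begin{lemma}[Reaching the boundary]\label{lem:bdry}
Let $X\subset I^d$ be finite and $N\ge2$. There are $J\le C(\log N)^d$ and a set $X^+\subset I^d$ with $|X^+|\le J|X|$ such that the following holds. For each $f\in U^\alpha_\lambda$ vanishing on $X^+$, there are $f_1,\dots,f_J\in U^\alpha_\lambda$ vanishing on $X$, with $\|f_j\|_\infty\le\|f\|_\infty$ and
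\[
\|f\|_p\le C\sum_{j=1}^J\|f_j\|_{L^p(Q)}+CN^{-2}.
\]
\end{lemma}
\begin{proof}
Let $\delta=\frac14N^{-2/\gamma}$. The middle halves of the intervals $[0,2^{-i}]$ and $[1-2^{-i},1]$, for $0\le i\le\log_2(1/\delta)$, cover $[\delta,1-\delta]$. Let $L_1,\dots,L_J$ be the coordinatewise affine maps of $I^d$ onto the products of these intervals. Put $X^+=\bigcup_jL_j(X)$ and $f_j=c\,f\circ L_j$, with $c\le1$ given by Lemma \ref{lem:basic}(ii). The sets $L_j(Q)$ cover $[\delta,1-\delta]^d$, so the sum above controls the norm of $f$ on that cube. Finally, if $L$ is the homothety of $I^d$ onto $[\delta,1-\delta]^d$, then $\|f-f\circ L\|_\infty\le C\delta^\gamma$ by Lemma \ref{lem:basic}(iii).
\end{proof}

We use the restricted isometry theorem for the trigonometric system \cite[Theorem 12.31]{FR} in the following form. For finite $\Lambda\subset\Z^d$ and $s\in\N$, there is a family $X$ of at most $Cs\log^4(2|\Lambda|)$ points in $I^d$ such that
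\[
\tfrac12\|u\|_2\le\|u\|_X\le2\|u\|_2,\qquad\text{where }\ \|u\|_X^2:=\frac1{|X|}\sum_{x\in X}|u(x)|^2,
\]
for all trigonometric polynomials $u$ with at most $2s$ frequencies, all in $\Lambda$.

We recall a standard consequence. Let $u$ have spectrum in $\Lambda$, let $S\subset\Lambda$ with $|S|\le s$, and put $\tau=\sum_{k\notin S}|\hat u(k)|$. Then
\begin{equation}\label{eq:cs}
\|u\|_2\le2\|u\|_X+5\tau/\sqrt s,\qquad\|u\|_\infty\le\sqrt s\,\|u\|_2+\tau.
\end{equation}
The second inequality is Cauchy--Schwarz. For the first, split $\Lambda\setminus S$ into blocks $S_1,S_2,\dots$ of size $s$, in decreasing order of $|\hat u(k)|$. The corresponding parts of $u$ satisfy $\sum_{j\ge2}\|u_{S_j}\|_2\le\tau/\sqrt s$. It follows that $\|u_{S\cup S_1}\|_2\le2\|u\|_X+4\tau/\sqrt s$.

\begin{proof}[Proof of the lower bound on $\bdet$ in Theorem \ref{thm:exact}]
Let $\alpha>0$, $D=\min\{d,d_\alpha\}$, $R\ge2$ and $T=R^\eps$. Put $n=\lceil R^{(1+D/2)/\alpha}\rceil$. If $D=d_\alpha$, then $(1+D/2)/\alpha=D-1$. So, whether $D=d$ or $D=d_\alpha$, the set in Lemma \ref{lem:tube} satisfies
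\[
|S|\le s:=\lceil CR^DT^{d-1}\rceil.
\]
Choose $X$ as above for this $s$ and for $\Lambda=\{k\in\Z^d:|k|\le R^{d+1}\}$. Then $|X|\le CR^DT^d$.

Suppose that $f\in U^\alpha_0$ vanishes on $X$. Choose $\psi\in\Sigma_n(1)$ with $\|f-\psi\|_\infty\le R^{-1-D/2}$, and let $u$ be the truncation to $\Lambda$ of the Fourier series of $\chi\psi$. Lemma \ref{lem:tube}, applied with the radii $R^{d+1}$ and $R$, gives
\[
\|u-\chi f\|_\infty\le CR^{-1-D/2},\qquad\tau\le CR^{-1}.
\]
In particular $\|u\|_X\le CR^{-1-D/2}$. Now \eqref{eq:cs} yields $\|\chi f\|_2\le CR^{-1-D/2}$ and $\|\chi f\|_\infty\le CT^dR^{-1}$. By H\"older's inequality,
\[
\|f\|_{L^p(Q)}\le CT^dR^{-1-D/p}\qquad(2\le p\le\infty).
\]
Apply Lemma \ref{lem:bdry} with $N=R^D$. We obtain $CR^DT^{d+1}$ points such that every $f\in U^\alpha_0$ vanishing on them has $\|f\|_p\le CT^{d+1}R^{-1-D/p}$. Letting $\eps\to0$ proves that $\bdet\ge1/p+1/D$.
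\end{proof}

If $\lambda>0$, the path norm grows with $n$, and the bound on $\tau$ is lost. We instead show that a tall member of $U^\alpha_\lambda$ must have a large $L^2$-norm.

\begin{proposition}[Limit on localization]\label{prop:interp}
Let $\alpha>1/2$ and $0<\theta<\frac{2\alpha-1}{3\alpha+\lambda}$. Then $\|f\|_{L^\infty(Q)}\le C\|f\|_2^\theta$ for all $f\in U^\alpha_\lambda$.
\end{proposition}
\begin{proof}
We may assume that $\eta:=\|f\|_2\in(0,1]$. Let $n=\lceil\eta^{-1/\alpha}\rceil$ and $T=\eta^{-\eps}$. Choose $\psi\in\Sigma_n(n^\lambda)$ with $\|f-\psi\|_\infty\le\eta$, so that $\|\chi\psi\|_2\le2\eta$.

For $R\ge1$, let $P_R$ be the Fourier multiplier with symbol $\zeta(k/R)$, where $\zeta$ is smooth and supported in the unit ball, $|\zeta|\le1$ and $\zeta(0)=1$. It acts on periodic functions by convolution with a dilate of a fixed Schwartz function of integral one. With Lemma \ref{lem:basic}(iii), this gives
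\[
\|\chi f-P_R(\chi\psi)\|_\infty\le CR^{-\gamma}+C\eta.
\]
Lemma \ref{lem:tube} and Cauchy--Schwarz give $\|P_R(\chi\psi)\|_\infty\le2|S|^{1/2}\eta+C_An^\lambda T^{-A}$. For large $A$ we conclude that
\[
\|\chi f\|_\infty\le CR^{-\gamma}+CT^dR^{1/2}\eta^{1-1/(2\alpha)}.
\]
Choose $R^{\gamma+1/2}=\eta^{-1+1/(2\alpha)}$. Then $R^{-\gamma}=\eta^{(2\alpha-1)/(3\alpha+\lambda)}$, and the claim follows for small $\eps$.
\end{proof}

The $L^2$-norm is controlled by the union bound of \cite{BEHW}, applied at every accuracy.

\begin{lemma}\label{lem:occam}
Let $\alpha>1/2$ and $H,K\ge1$, and let $F$ be a set of measurable functions on a probability space with measure $\mu$. Suppose that for each $n\le N$ there is a set $F_n$ of at most $e^{Hn}$ measurable functions such that every $f\in F$ is within uniform distance $Kn^{-\alpha}$ of a member of $F_n$. Then there are points $x_1,\dots,x_N$ such that every $f\in F$ with $\max_j|f(x_j)|\le KN^{-\alpha}$ and $\sup|f|\le h\le K$ satisfies
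\[
\|f\|_{L^2(\mu)}^2\le C\big(N^{-2\alpha}+Hh^{2-1/\alpha}N^{-1}\big).
\]
Here $C$ depends only on $K$ and $\alpha$.
\end{lemma}
\begin{proof}
For $u\in F_n$, let $A_{n,u}=\{|u|>2Kn^{-\alpha}\}$. If $\mu(A_{n,u})\ge2Hn/N$, then $N$ independent samples all miss $A_{n,u}$ with probability at most $e^{-2Hn}$. Since $\sum_{n\ge1}e^{-Hn}<1$, some sample meets all these sets.

Let $f$ be as stated, and let $u\in F_n$ approximate it. The sample misses $A_{n,u}$, and hence
\[
\mu(|f|>3Kn^{-\alpha})\le\mu(A_{n,u})\le2Hn/N.
\]
Thus $\mu(|f|>t)\le CHt^{-1/\alpha}/N$ for $3KN^{-\alpha}\le t\le K$. Insert this into $\|f\|_{L^2(\mu)}^2=\int_0^h2t\,\mu(|f|>t)\,dt$.
\end{proof}

\begin{proof}[Proof of the lower bounds on $\bdet$ in Theorem \ref{thm:threshold}]
For (a), sample on a uniform grid and use Lemma \ref{lem:basic}(iii).

For (b), let $N\ge2$ and $n\le N$. Normalize the networks in $\Sigma_n(n^\lambda)$ so that $|w_i|+|b_i|=1$, and round their $(d+2)n$ parameters to multiples of $N^{-C}$. This verifies the hypothesis of Lemma \ref{lem:occam} for $F=U^\alpha_\lambda$ and Lebesgue measure, with $K=C$ and $H=C\log N$. Let $X$ be the resulting set of points, and let $X^+$ be given by Lemma \ref{lem:bdry}.

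Suppose that $f\in U^\alpha_\lambda$ vanishes on $X^+$, and put $h=\|f\|_\infty$. The claimed rate is smaller than $\min\{\alpha,1\}$, so we may assume that $h\ge N^{-\min\{\alpha,1\}}$. Then $N^{-2\alpha}\le h^{2-1/\alpha}/N$. Applying Lemma \ref{lem:occam} and Proposition \ref{prop:interp} to the functions $f_j$ of Lemma \ref{lem:bdry}, we obtain
\[
h\le CN^\eps\big(h^{2-1/\alpha}N^{-1}\big)^{\theta/2}+CN^{-2}.
\]
For large $N$, the last term is at most $h/2$. Solving for $h$ and letting $\eps\to0$ gives $\bdet\ge(2/\theta-2+1/\alpha)^{-1}$. As $\theta\to\frac{2\alpha-1}{3\alpha+\lambda}$, this becomes the lower bound in \eqref{eq:free}.
\end{proof}

\section{Extension to shallow operator learning}\label{sec:op}

Theorem \ref{thm:threshold} suggests that algebraic rates survive in infinite dimensions when $\alpha>1/2$. This does not follow by passing to a limit, because the constants above depend on $d$. We therefore replace Fourier series by Hermite expansions.

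\subsection{Shallow DeepONets}

\paragraph{Architecture}
Let $\cX$ be an infinite-dimensional separable Banach space. Fix linearly independent functionals $\ell_1,\ell_2,\dots\in\cX^\ast$ of norm at most one which separate the points of $\cX$. Put $\cL_n=(\ell_1,\dots,\ell_n)$. By linear independence, $\cL_n:\cX\to\R^n$ is onto. A \textbf{shallow DeepONet of size $n$} is a map $\psi\circ\cL_n$, where $\psi:\R^n\to\R$ is a ReLU network with at most two layers and at most $n$ nonzero weights and biases, each of magnitude at most one.

\paragraph{Approximation Space}
Let $\U^\alpha$ be the set of continuous maps $\cG:\cX\to[-1,1]$ whose uniform distance on $\cX$ from the shallow DeepONets of size $n$ is at most $n^{-\alpha}$, for every $n$. This is the unit ball of the DeepONet approximation space of \cite{GLT} with two layers. As in that work, a method may evaluate $\cG$ anywhere in $\cX$, and its error is measured on a compact set $\cK\subset\cX$.

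\begin{theorem}[Threshold for shallow DeepONets]\label{thm:op}
Let $\cK\subset\cX$ be compact, convex, and not contained in a finite-dimensional subspace.
\begin{enumerate}
\item[(a)] If $0<\alpha\le1/2$, then $\beta_\ast(\U^\alpha,C(\cK))=0$.
\item[(b)] If $\alpha>1/2$, then $\displaystyle\bdet(\U^\alpha,C(\cK))\ge\frac{2\alpha-1}{6\alpha+4}$.
\end{enumerate}
Part (b) holds for the uniform norm on any bounded set $\cK$.
\end{theorem}

\subsection{Proof of Theorem \ref{thm:op}}

\paragraph{Encoder Construction}
For (a), we transfer Lemma \ref{lem:iso} to $\cX$ by the method of \cite{GLT}.

\begin{proof}[Proof of Theorem \ref{thm:op}(a)]
Fix $d$, and choose affinely independent $v_0,\dots,v_d\in\cK$. For some $d_0$, the map $\cL_{d_0}$ is injective on their span. Hence there is an affine function $\cE:\cX\to\R^d$ of $\cL_{d_0}$ with $\cE(v_0)=0$ and $\cE(v_i)=d\,e_i$, where $e_i$ is the $i$-th unit vector. By convexity, $\cE(\cK)\supset I^d$.

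For $R\ge1$ and $y\in I^d$, put $\cG_y(u)=cR^{-1}\Phi(R(\cE(u)-y))$. By Lemma \ref{lem:iso}, $\cG_y$ is within $Ccn^{-1/2}$ of $\psi\circ\cL_{d_0}$ on all of $\cX$, for some $\psi\in\Sigma_{Cn}(Cc)$. Here $C$ depends on $\cE$, but not on $c$, $R$ or $y$. If $Cc\le1$, then $\psi$ can be written with $O(n)$ weights of magnitude at most one. As in Lemma \ref{lem:basic}(i), it follows that $\pm\cG_y\in\U^\alpha$ for a sufficiently small fixed $c$.

A query at $u$ evaluates the shifted bump at $\cE(u)$, and $\|\cG_y\|_{C(\cK)}\ge c/R$. The proof of Lemma \ref{lem:shift}, with $R=CN^{1/d}$, therefore gives $\beta_\ast\le1/d$. Since $d$ is arbitrary, $\beta_\ast=0$.
\end{proof}

\paragraph{A Dimension-Free Inequality}
The following lemma takes the place of Lemma \ref{lem:tube}. Its proof uses the trace inequality behind Welch's bound \cite{We}.

\begin{lemma}\label{lem:gauss}
Let $Z$ be a centered Gaussian vector in any finite dimension, and let $\psi$ be a shallow network with $n$ neurons. Then
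\[
|\E\,\psi(rZ)|^2\le\frac nr\,\E\,\psi(Z)^2\qquad(0<r\le1).
\]
\end{lemma}
\begin{proof}
After a linear change of variables, $Z$ is standard and $\psi(z)=\sum_{i=1}^ng_i(\omega_i\cdot z)$ with $|\omega_i|=1$. Expand $g_i=\sum_kc_{ik}h_k$ in the orthonormal Hermite polynomials. We have $\E\,h_k(\omega\cdot Z)h_l(\omega'\cdot Z)=\delta_{kl}(\omega\cdot\omega')^k$ for unit vectors $\omega,\omega'$. Hence
\[
\E\,\psi(Z)^2=\sum_kq_k,\qquad q_k:=\sum_{i,j}c_{ik}c_{jk}(\omega_i\cdot\omega_j)^k\ge0.
\]
For even $k$, let $t_i=\omega_i^{\otimes k/2}$. The symmetric matrix $\sum_ic_{ik}t_it_i^{\mathsf T}$ has rank at most $n$, trace $\sum_ic_{ik}$, and squared Frobenius norm $q_k$. Therefore $(\sum_ic_{ik})^2\le nq_k$.

Let $m_k$ be the Hermite coefficients of the density of $\mathcal N(0,r^2)$ with respect to $\mathcal N(0,1)$. They vanish for odd $k$. Parseval's identity and a Gaussian integral give $\sum_km_k^2=(r\sqrt{2-r^2})^{-1}\le1/r$. Since $\E\,\psi(rZ)=\sum_km_k\sum_ic_{ik}$, the claim follows by Cauchy--Schwarz.
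\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:op}(b)]
Fix $N\ge2$, and let $Z$ have law $\mu=\bigotimes_{j=1}^N\mathcal N(0,j^2)$ on $\R^N$. Constants in this proof depend only on $\alpha$, $\eps$ and $\sup_{u\in\cK}\|u\|$. It suffices to find $N$ inputs such that every $\cG\in\U^\alpha-\U^\alpha$ vanishing on them is small on $\cK$.

For each $\cG\in\U^\alpha-\U^\alpha$ and $n\le N$, subtracting two approximants gives a network $\psi_n\in\Sigma_{4n}(4n)$ on $\R^N$. It depends only on the first $n$ coordinates and satisfies $|\cG-\psi_n\circ\cL_N|\le4n^{-\alpha}$. Since $\cL_N$ is onto, we have on all of $\R^N$
\begin{equation}\label{eq:close}
|\psi_n|\le6,\qquad|\psi_m-\psi_n|\le8m^{-\alpha}\quad(m\le n\le N).
\end{equation}

\textbf{Step 1: choice of the samples.}
Let $B=[-N^2,N^2]^N$, so that $\mu(B^c)\le2Ne^{-N^2/2}$. The network $\psi_n$ is described by at most $2n$ weights in $[-1,1]$, each in one of $O(n^2)$ positions. Rounding the weights to multiples of $N^{-C}$ changes $\psi_n$ by at most $N^{-\alpha}$ on $B$. So Lemma \ref{lem:occam} applies to the set of all functions $\psi_N$ and to $\mu$ conditioned on $B$, with $K=9$ and $H=C\log N$. It provides points $z_1,\dots,z_N$. Choose $u_j\in\cX$ with $\cL_N(u_j)=z_j$.

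Suppose now that $\cG(u_j)=0$ for all $j$. Then $|\psi_N(z_j)|\le4N^{-\alpha}$, and so $\|\psi_N\|_{L^2(\mu)}^2\le C(\log N)/N$. From now on let $n=\lceil N^{1/(2\alpha)}\rceil$. By \eqref{eq:close}, the same bound holds for $\psi_n$.

\textbf{Step 2: shifting the Gaussian.}
Let $u\in\cK$ and $v=\cL_N(u)$, so that $\sum_jv_j^2/j^2\le C$. The law of $v+Z$ has a density with respect to $\mu$, whose $L^{1/\eps}(\mu)$-norm is $\exp\big(\frac12(\frac1\eps-1)\sum_jv_j^2/j^2\big)\le C$. By H\"older's inequality and $|\psi_n|\le6$,
\[
\E\,\psi_n(v+Z)^2\le C\|\psi_n\|_{L^2(\mu)}^{2(1-\eps)}\le CN^{-1+2\eps}.
\]
Lemma \ref{lem:gauss}, applied to $\psi_n(v+\cdot)$, gives $|\E\,\psi_n(v+rZ)|\le C\sqrt{n/r}\,N^{-1/2+\eps}$.

\textbf{Step 3: removing the average.}
Let $m\le n$. Each weight vector $w$ of $\psi_m$ satisfies $\E|w\cdot Z|\le m|w|$. Hence $\E|\psi_m(v+rZ)-\psi_m(v)|\le4rm^2$. Together with \eqref{eq:close} and Step 2, this yields
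\[
|\cG(u)|\le12m^{-\alpha}+4rm^2+Cr^{-1/2}N^{-\frac{2\alpha-1}{4\alpha}+\eps}.
\]
Put $b=\frac{2\alpha-1}{6\alpha+4}$, $m=\lceil N^{b/\alpha}\rceil\le n$ and $r=m^{-\alpha-2}$. Then each term is at most $CN^{-b+\eps}$. Since $\eps>0$ is arbitrary, the proof is complete.
\end{proof}

\section{Discussion and Conclusion}\label{sec:conc}

The curse of dimension in uniform learning arises differently for deep and for shallow networks. With two hidden layers, a localized function costs only a few neurons, and no parametric rate excludes it. With one hidden layer, localization in every direction remains possible at Barron's rate $1/2$, but any faster rate limits the number of directions. In the range of Theorem \ref{thm:exact}, the randomly shifted bump of \cite{GLT}, given the right shape, determines the optimal exponent. Adaptivity and randomization then bring no improvement in the rate.

The threshold is established for all $\alpha$ and $\lambda$, but the exact exponent is not. Theorem \ref{thm:exact} leaves open the cases $p<2$ and, for $d\ge2$, $\alpha>3/2$. For $\lambda>0$ and for DeepONets, we do not know whether the lower bounds on the rate are sharp. The methods here interpolate within the class, and we make no claim about their running time. The inputs used in Theorem \ref{thm:op}(b) need not lie in $\cK$.

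Finally, as in \cite{GV,GLT}, the curse of dimension refers to exponents, and the constants in Section \ref{sec:finite} depend on $d$. Some exponential dependence is unavoidable on the cube. Single neurons cutting off its $2^d$ corners have disjoint supports, and a method has to look for each of them.

\appendix

\section{Two results on neural network approximation}

The first lemma treats very smooth functions. Let $\Omega'=[-\frac32,\frac32]^d$.

\begin{lemma}\label{lem:smooth}
If $\|u\|_{C^{3d+5}(\Omega')}\le1$, then for each $n\in\N$ some $\psi\in\Sigma_{Cn}(C)$ satisfies $|u-\psi|\le Cn^{-2}$ on $\Omega$.
\end{lemma}
\begin{proof}
Multiply by a cutoff and expand in a Fourier series of period $3$. On $\Omega$, this writes $u$ as a sum of terms $a_k\cos(\frac{2\pi}3k\cdot x+\phi_k)$ with $|a_k|\le C(1+|k|)^{-3d-5}$. Put $n_k=\lfloor n(1+|k|)^{-d-1}\rfloor$. If $n_k=0$, drop the $k$-th term. Otherwise, replace its one-dimensional profile by the piecewise linear interpolant with $n_k$ equal pieces. In both cases we use at most $2n_k$ neurons and path norm $C|a_k|(1+|k|)^2$, and the error is at most $C|a_k|(1+|k|)^{2d+4}n^{-2}$. Sum over $k$.
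\end{proof}

The second lemma reduces the number of atoms of a measure. It is a version of the halving argument of Matou\v{s}ek \cite{Ma}, with unequal weights treated as by Siegel \cite{Si}. We derive it from the partial coloring theorem of Lovett and Meka \cite{LM}:

\begin{quote}
If $z_j\in\R^k$ and $c_j\ge0$ satisfy $\sum_je^{-c_j^2/16}\le k/16$, then there is $\xi\in[-1,1]^k$, with at least $k/2$ coordinates equal to $\pm1$, such that $|\xi\cdot z_j|\le c_j|z_j|$ for all $j$.
\end{quote}
In \cite{LM} these coordinates have modulus at least $1-\delta$, for arbitrarily small $\delta>0$. The form above follows by compactness.

\begin{lemma}\label{lem:thin}
Let $\nu$ be a positive measure of mass $V$. Let $W$ be a finite-dimensional space of bounded measurable functions containing the constants, and let $\cF$ be a finite nonempty set of bounded measurable functions. Suppose that for each $\varphi\in\cF$ there are $u,v\in W$ with $|\varphi-u|^2\le v$ and $\int v\,d\nu\le\eta^2$. Then for each integer $m_0\ge64\dim W$ there is a positive measure $\nu'$ of mass $V$, with at most $m_0$ atoms, such that
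\[
\Big|\int\varphi\,d(\nu-\nu')\Big|\le C\eta\sqrt{V\log(2|\cF|)/m_0}\qquad\text{for all }\varphi\in\cF.
\]
\end{lemma}
\begin{proof}
By Carath\'eodory's theorem, we may replace $\nu$ by a finitely supported positive measure with the same integrals on $W$ and $\cF$. Suppose that it has $m>m_0$ atoms. The $k=\lceil m/2\rceil$ lightest atoms $p_i$ have weights $\nu_i\le2V/m$.

We apply the partial coloring theorem to two families of vectors. For $u$ in a basis of $W$, take $(\nu_iu(p_i))_i$ with threshold $0$. For $\varphi\in\cF$ and its approximant $u$, take $(\nu_i(\varphi-u)(p_i))_i$ with threshold $4\sqrt{\log(2|\cF|)}$. The hypothesis holds because $k\ge32\dim W$. The vectors of the second family have squared norm at most $2V\eta^2/m$.

After replacing $\xi$ by $-\xi$ if necessary, at least $m/8$ coordinates equal $-1$. Change each $\nu_i$ to $\nu_i(1+\xi_i)$. This leaves at most $7m/8$ atoms. It preserves all integrals on $W$, and hence the mass and the hypotheses. It changes each $\int\varphi\,d\nu$ by at most $C\eta\sqrt{V\log(2|\cF|)/m}$. Repeat until at most $m_0$ atoms remain. The errors are bounded by a geometric series.
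\end{proof}

\section{Proof of Lemma \ref{lem:aniso}}\label{app:aniso}

Put $T=R^\eps$, $M=R^{D-1}$ and $a=\alpha-\frac12$. The assumptions imply
\begin{equation}\label{eq:a}
0<a\le1,\qquad a(D-1)\le\tfrac32.
\end{equation}
For $1\le i\le d$, let $s_i=\min\{1,\max\{0,D-i+1\}\}$ and $R_i=R^{s_i}$. Then $R_1=R_2=R$ and $\sum_is_i=D$, and at most one $s_i$ lies strictly between $0$ and $1$.

\medskip
\noindent\textbf{Step 1: construction of $\vartheta$.}
Fix a real even function $G\in C_c^\infty(\R)$ of integral one, supported in $\{1\le|\tau|\le2\}$. Then $g(s)=\int G(\tau)e^{\mathrm i\tau s}\,d\tau$ is a real Schwartz function with $g(0)=1$. Fix also a nonnegative $\phi\in C_c^\infty((-1,1))$ which equals one on $[-\frac12,\frac12]$. Let $\cM$ be the set of integer vectors $m=(m_2,\dots,m_d)$ with $|m_i|\le R_i$. Define
\[
\Psi(x)=\sum_{m\in\cM}c_m\,g(w_m\cdot x),\qquad w_m=(R,m_2,\dots,m_d),\qquad c_m=\prod_{i=2}^d\frac{\phi(m_i/R_i)}{R_i}.
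\]
We have $|\cM|\le CM$ and $0\le c_m\le C/M$. Also $|\Psi|\le C$, $\Psi(0)\ge c$ and $|\partial_i\Psi|\le CR_i$. Hence $\Psi\ge c$ on a box $\{|x_i|\le c/R_i\text{ for all }i\}$.

To see that $\Psi$ decays, write
\[
\Psi(x)=\int G(\tau)e^{\mathrm i\tau Rx_1}\prod_{i=2}^dF_{R_i}(\tau x_i)\,d\tau,\qquad F_L(t)=\frac1L\sum_{l\in\Z}\phi(l/L)e^{\mathrm ilt}.
\]
Poisson summation gives $|F_L^{(j)}(t)|\le C_{j,A}L^j(1+L|t|)^{-A}$ for $L\ge1$, $|t|\le\pi$ and all $j,A$. This estimate applies on $\Omega'$, where $|\tau x_i|\le3$. Let
\[
B=\{x:\ R|x_1|\le dT,\ \ R_i|x_i|\le T\text{ for }i\ge2\}.
\]
If $x\in\Omega'\setminus B$, then either $R_i|x_i|>T$ for some $i\ge2$, or $|w_m\cdot x|\ge T$ for all $m$. We use the decay of $F_{R_i}$ in the first case and that of $g$ in the second. Since $T=R^\eps$, it follows that $\Psi$ and each of its derivatives are $O(R^{-A})$ on $\Omega'\setminus B$, for every $A$.

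Let $\zeta$ be a rescaling of a fixed smooth cutoff, equal to one on $B$ and supported in $2B$. Put $\vartheta=\zeta\Psi$. Its support has volume at most $CT^dR^{-D}$. For $y\in I^d$, a fixed proportion of the shifted box on which $\Psi\ge c$ lies in $I^d$, so $\|\vartheta(\cdot-y)\|_p\ge cR^{-D/p}$. Moreover, $\|\Psi-\vartheta\|_{C^{3d+5}(\Omega')}\le C$.

It remains to prove that
\begin{equation}\label{eq:goal}
\text{for each $n\in\N$, some $\psi\in\Sigma_{CT^2n}(CR)$ satisfies $|\Psi-\psi|\le CTRn^{-\alpha}$ on $\Omega$.}
\end{equation}
Indeed, Lemma \ref{lem:smooth} handles $\Psi-\vartheta$, and a shift by $y\in I^d$ changes path norms by a bounded factor. So Lemma \ref{lem:basic}(i) applies to $R^{-1}\vartheta(\cdot-y)$ with $K=CT^2$, and $K^{1+\alpha}\le CT^5$.

\medskip
\noindent\textbf{Step 2: wide networks.}
Suppose that $n\ge R^{4d}$. On $\Omega$ we have $|w_m\cdot x|\le dR$. Replace $g$ by its piecewise linear interpolant on $[-dR,dR]$ with $\lfloor n/M\rfloor$ equal pieces. The jumps of its slope have total size at most $\|g''\|_{L^1(\R)}$. We obtain a network in $\Sigma_{Cn}(CR)$ with error at most $C(RM/n)^2\le Cn^{-3/2}$. This proves \eqref{eq:goal} in this range. From now on, let $n<R^{4d}$.

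\medskip
\noindent\textbf{Step 3: partitions of the parameter space.}
On $P=\cM\times[-T,T]$, let $\nu$ be the signed measure which equals $c_mg''(t)\,dt$ on $\{m\}\times[-T,T]$. Its total variation is at most $C$. Put $\varphi_x(m,t)=\sigma(w_m\cdot x-t)$. Since $g(s)=\int\sigma(s-t)g''(t)\,dt$ and $g''$ decays rapidly,
\begin{equation}\label{eq:rep}
\Psi(x)=\int_P\varphi_x\,d\nu+O(R^{-6d})\qquad(x\in\Omega).
\end{equation}

Set $E=Rn^{-a}$. We construct one partition of $P$ for each scale $Z\in\{R,R/2,R/4,\dots\}\cap[1,R]$. Let
\[
h=(E^2Z)^{1/3},\qquad n_i=\min\Big\{R_i,\ \max\Big\{1,\frac{\min\{Z,R_i\}}h\Big\}\Big\}\quad(i\ge2).
\]
Divide $[-T,T]$ into $\lceil2T/h\rceil$ intervals of length at most $h$. For each $i\ge2$, divide the integers in $[-R_i,R_i]$ into at most $3n_i$ blocks of diameter at most $hR_i/\min\{Z,R_i\}$, using singletons if necessary. The product partition has at most $CT\,\Gamma_Z$ cells, where
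\[
\Gamma_Z:=\max\{1,1/h\}\prod_{i=2}^dn_i.
\]

To $x\in\Omega$ we assign the smallest scale $Z$ with $Z\ge\max_{i\ge2}R_i|x_i|$. Then $|x_i|\le\min\{Z,R_i\}/R_i$ for $i\ge2$. So $w_m\cdot x-t$ varies by at most $dh$ on each cell of the corresponding partition. Call a cell \emph{cut} if $w_m\cdot x-t$ takes both positive and negative values on it. On a cell which is not cut, $\varphi_x$ is affine in $(m,t)$. On a cut cell, $|w_m\cdot x-t|\le dh$. We claim that
\begin{equation}\label{eq:cut}
|\nu|\big(\{(m,t):|w_m\cdot x-t|\le dh\}\big)\le CTh/Z.
\end{equation}
If $Z<2$, this follows by integrating in $t$. Otherwise, some $i\ge2$ has $Z/(2R_i)<|x_i|\le1$. Fix all coordinates of $m$ except $m_i$. At most $C(T+h)R_i/Z$ values of $m_i$ satisfy $|w_m\cdot x|\le T+dh$. Each of them contributes a $t$-interval of length at most $2\min\{T,dh\}$. The product of these two bounds is at most $CThR_i/Z$. There are at most $CM/R_i$ choices of the other coordinates, and $c_m\le C/M$. This proves \eqref{eq:cut}.

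\medskip
\noindent\textbf{Step 4: counting the cells.}
We show that $\Gamma_Z\le n$ at every scale. If $h\ge Z$, then $\Gamma_Z=1$. So assume that $h<Z$, in which case $n_i\le Z/h$ for all $i\ge2$.

Suppose first that $k:=n^aR^{-3/2}\ge1$. Then $h^3=Z/(Rk^2)\le1$. Using $n_i\le R_i$ for all $i$ gives $\Gamma_Z\le M/h$. Using $n_2\le Z/h$ instead gives
\[
\Gamma_Z\le\frac{MZ}{Rh^2}=Mhk^2.
\]
The geometric mean of these two bounds is $Mk$. By \eqref{eq:a}, $Mk\le(R^{3/2}k)^{1/a}=n$.

Suppose next that $n^a<R^{3/2}$. Put $\rho=n^{-2a/3}\in(1/R,1]$ and $q=(Z/R)^{1/3}\le1$. Then $h=\rho Rq\ge q$ and $Z/h=q^2/\rho$. In particular, $\max\{1,1/h\}\le1/q$ and $n_2\le q^2/\rho$. For $i\ge3$ with $s_i\in\{0,1\}$, we have $n_i\le\rho^{-s_i}$. For the fractional exponent, if there is one,
\[
\frac{R_i}h=\frac{(\rho R)^{s_i-1}\rho^{-s_i}}q\le\frac{\rho^{-s_i}}q,
\]
and hence $n_i\le\rho^{-s_i}/q$. Since $\sum_{i\ge3}s_i=D-2$, we conclude from \eqref{eq:a} that
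\[
\Gamma_Z\le\frac1q\cdot\frac{q^2}\rho\cdot\frac{\rho^{-(D-2)}}q=n^{2a(D-1)/3}\le n.
\]

\medskip
\noindent\textbf{Step 5: one network for all scales.}
Let $W$ be spanned by the functions which are affine on one cell of one of the partitions and zero elsewhere. There are $O(\log R)$ partitions, so Step 4 gives $\dim W\le CTn\log R$.

Given $x\in\Omega$, use the partition assigned to it. Let $u\in W$ equal $\varphi_x$ on the cells which are not cut, and zero on the others. Let $v\in W$ equal $d^2h^2$ on the cut cells, and zero on the others. Then $|\varphi_x-u|^2\le v$, and by \eqref{eq:cut},
\[
\int v\,d|\nu|\le CTh^3/Z=CTE^2.
\]
Let $\cF$ consist of the functions $\varphi_x$ with $x$ in an $R^{-6d}$-net of $\Omega$, chosen so that $\log(2|\cF|)\le C\log R$. Apply Lemma \ref{lem:thin} to the positive and negative parts of $\nu$, with $m_0=n+64\dim W$, and let $\nu'$ be the difference of the resulting measures. The function $\psi(x)=\int\varphi_x\,d\nu'$ is a network with at most $2m_0\le CT^2n$ neurons. Its path norm is at most $CR$, because $|w_m|+|t|\le CR$ on $P$. By \eqref{eq:rep}, its error on the net is at most
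\[
CE\sqrt{T(\log R)/n}+CR^{-6d}\le CTRn^{-\alpha},
\]
where we used $n^\alpha\le R^{6d}$. Both $\Psi$ and $\psi$ are $CR$-Lipschitz. Passing from the net to $\Omega$ therefore adds at most $CR^{1-6d}\le CRn^{-\alpha}$. This proves \eqref{eq:goal}, and with it Lemma \ref{lem:aniso}. \qed

\end{document}
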